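# Worst-case time-scale separation for the stability of a fast hyperbolic PDE coupled with a slow ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ fast transport equations coupled through their boundary with a slow ODE. Arias, Marx, and Mazanti proved that, when the reduced order and boundary-layer systems are exponentially stable, so is the full system for all time-scale ratios $\varepsilon$ below some threshold $\varepsilon_*$. We determine how small this threshold can be, for a fixed dimension and spectral gap of the reduced order system. Suppose that the transit times lie in $[1,R]$, the coefficient matrices and the reduced order matrix have norm at most $K\ge K_0>1$, and the boundary layer has spectral gap at least $\alpha$, with $\alpha\le 1/R$. For large $m$ and $R\le m$, the worst value of $\log(1/\varepsilon_*)$ is, up to constant factors,
$$m\log K+mR\theta\log(1+\theta/\alpha),\qquad \theta=\min\{1,\sqrt{(\log K)/R}\}.$$
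Under the earlier Lyapunov condition on the boundary layer, it is only of order $m\log(K/\alpha)$. As $\alpha\to0$, the worst threshold has exponent $m$ in $\alpha$ under that condition. Without it, the exponent is asymptotic to $m\sqrt{R\log K/2}$ when $1\ll\log K\ll R\ll m$, and exceeds $m^2/4$ for suitable $R$ and $K$.

## I. INTRODUCTION

The singular perturbation method replaces a system with two time scales by a slow subsystem and a fast one. To use it, one needs to know how far apart the time scales must be. For linear ODEs this question is classical [3], and the admissible range of the small parameter can be computed for a given system [4]. The method has also been developed for several classes of PDEs, mostly through Lyapunov functionals [2], [5], [6].

We address this question for the system
$$
\begin{cases}
\dot z(t)=Az(t)+By(1,t),\\
\varepsilon y_t(x,t)+\Lambda y_x(x,t)=0,\qquad x\in(0,1),\\
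y(0,t)=G_1y(1,t)+G_2z(t),
\end{cases}\tag{1}
$$
where $z(t)\in\mathbb R^n$, $y(x,t)\in\mathbb R^m$, all matrices are real, and $\Lambda=\operatorname{diag}(1/\tau_1,\dots,1/\tau_m)$ with *transit times* $\tau_i>0$.

Tang and Mazanti [2] proved that (1) is exponentially stable for small $\varepsilon$ if its reduced order system is exponentially stable and $G_1$ satisfies a Lyapunov inequality. Arias, Marx, and Mazanti [1] replaced that inequality by the exponential stability of the boundary-layer system. Their proof uses compactness and a qualitative lower bound on exponential polynomials from [7], so it gives no value for the threshold.

We prove an explicit version of their theorem and construct examples showing that, in the range of parameters of Theorem 3.1, it is optimal up to a constant factor in $\log(1/\varepsilon_*)$. The systems covered by [1] can require much more separation than those covered by [2]. For instance, with norms at most $2$, transit times in $[1,m]$, and boundary-layer gap $1/m$, the worst threshold is $\exp(-\Theta(m^{3/2}\log m))$ under the assumptions of [1]. It is $\exp(-\Theta(m\log m))$ under those of [2].

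The threshold is governed by the number of boundary-layer poles that can gather near a point of the imaginary axis while all poles remain stable. Multiple dominant roots have been studied extensively for delay equations [8], [9]. The Pólya–Szegő bound used there counts coefficients, and gives $2^m-1$ in our setting. The square root in our results comes from a principle going back to Schur and to Erdős and Turán [10] (see also [11]): a polynomial of degree $L$ with constant term $1$ and a $k$-fold root on the unit circle has size at least $\exp(ck^2/L)$. Our examples realize such polynomials with few transport equations. They combine the splitting of exponents of Paterson and Stockmeyer [12] with realization ideas from [13], [14], in a way that controls the norms of all coefficients. We know of no earlier two-sided estimate of the worst threshold for (1).

Section II defines the threshold. Section III states and proves the main results, and Section IV treats the systems of [2]. Section V gives an example with two transport equations, and Section VI concludes.

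*Notation.* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\log^+=\max\{\log,0\}$. We set
$$D(s)=e^{-s\Lambda^{-1}},\qquad h=\min_i\tau_i,\qquad T=\sum_i\tau_i,\qquad N=T/h.$$

## II. PRELIMINARIES

### A. Singular perturbation method

The reduced order system of (1) is
$$\dot{\bar z}=A_0\bar z,\qquad A_0=A+B(I_m-G_1)^{-1}G_2.$$
The boundary-layer system is $\bar y_t+\Lambda\bar y_x=0$, $\bar y(0,t)=G_1\bar y(1,t)$. Their characteristic functions are
$$\Delta_{\rm ros}(s)=\det(sI_n-A_0),\qquad \Delta(s)=\det(I_m-G_1D(s)).$$

### B. Exponential stability

Let $H(\sigma)=BD(\sigma)(I_m-G_1D(\sigma))^{-1}G_2$ and
$$
\Phi(s,\sigma)=\det\begin{bmatrix}sI_n-A&-BD(\sigma)\\-G_2&I_m-G_1D(\sigma)\end{bmatrix}
=\Delta(\sigma)\det(sI_n-A-H(\sigma)).\tag{2}
$$
The *poles* of (1) are the roots of $s\mapsto\Phi(s,\varepsilon s)$. System (1) is exponentially stable in $\mathbb R^n\times L^2(0,1;\mathbb R^m)$ if and only if the supremum of the real parts of its poles is negative [15, Theorem 3.14]. The same criterion holds in the other spaces considered in [1, Section II].

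### C. Worst-case threshold

Let $\varepsilon_*$ be the supremum of those $\bar\varepsilon$ such that (1) is exponentially stable for every $\varepsilon\in(0,\bar\varepsilon)$. We fix $n\ge1$ and $\nu\in(0,1]$ throughout.

**Definition 2.1.** For $R\ge1$, $K>1$, and $0<\alpha\le1/R$, let $\mathcal S(m,R,K,\alpha)$ be the class of systems (1) such that:

1. $\tau_i\in[1,R]$ for every $i$;
2. the roots of $\Delta$ satisfy $\operatorname{Re}s\le-\alpha$, and those of $\Delta_{\rm ros}$ satisfy $\operatorname{Re}s\le-\nu$;
3. $A$, $A_0$, $B$, $G_1$, and $G_2$ have norm at most $K$.

We denote by $\mathcal E(m,R,K,\alpha)$ the infimum of $\varepsilon_*$ over this class.

The condition $\tau_i\ge1$ is a normalization, since multiplying $\Lambda$ by a constant amounts to rescaling $\varepsilon$.

## III. MAIN RESULTS

Set
$$\theta=\min\Big\{1,\sqrt{\tfrac{\log K}{R}}\Big\},\qquad \Gamma=m\log K+mR\theta\log\Big(1+\frac\theta\alpha\Big).$$

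**Theorem 3.1.** *Let $K_0>1$. There exist positive constants $c,C,m_0$, depending only on $n,\nu,K_0$, such that*
$$e^{-C\Gamma}\le\mathcal E(m,R,K,\alpha)\le e^{-c\Gamma}$$
*whenever $m\ge m_0$, $1\le R\le m$, $K\ge K_0$, and $0<\alpha\le1/R$.*

Sharp constants can be obtained as $\alpha\to0^+$. Let $k_-$ and $k_+$ be the lower and upper limits of $\log\mathcal E(m,R,K,\alpha)/\log\alpha$, with $m,R,K$ fixed.

**Theorem 3.2.**

1. *If $K\to\infty$, $R/\log K\to\infty$, and $m/R\to\infty$, then*
$$k_\pm=(1+o(1))\,m\sqrt{\tfrac12R\log K}.$$
2. *One always has $k_+\le R(m-1)+1$. If $R\in\{2,\dots,m\}$ and $K$ is large enough in terms of $m$, then $k_-\ge R(m-R+2)-1$. For such $K$, it follows that $k_\pm=2m-1$ when $R=2$, and that $k_-\ge\lfloor m^2/4\rfloor+m$ when $R=\lfloor m/2\rfloor+1$.*

The proofs have two parts. We first bound $\varepsilon_*$ from below in terms of
$$\kappa=\inf_{\operatorname{Re}s\ge0}|\Delta(s)|,$$
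and estimate $\kappa$. We then construct systems for which $\Delta$ has a root of high multiplicity at $-\alpha$, and for which (1) has a positive real pole for every $\varepsilon$ above the claimed bound.

### A. Lower bounds on the threshold

We use the following form of the Schwarz lemma.

**Lemma 3.3.** *Let $F$ be analytic with $\operatorname{Re}F\ge0$ on $\operatorname{Re}s>0$. Suppose that $F(s)=1+O(e^{-h\operatorname{Re}s})$ uniformly as $\operatorname{Re}s\to\infty$. Then $\operatorname{Re}F(s)\le\coth(h\operatorname{Re}s/2)$.*

*Proof.* The function $W=(F-1)/(F+1)$ is bounded by $1$, and $e^{hs}W(s)$ is bounded. The Phragmén–Lindelöf principle gives $|W(s)|\le e^{-h\operatorname{Re}s}$. We conclude from $F=(1+W)/(1-W)$. ∎

In the rest of this subsection, the system belongs to $\mathcal S(m,R,K,\alpha)$. On $\operatorname{Re}s>-\alpha$, let $f$ be the branch of $\log\Delta$ that vanishes as $\operatorname{Re}s\to\infty$. Both $f$ and $f'$ are $O(e^{-h\operatorname{Re}s})$ in that limit. Put
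$$p=\operatorname{Re}f'+T/2,\qquad M=(1+K)^m.$$

**Lemma 3.4.** *Write $s=x+i\omega$, with $x>-\alpha$.*

*(a) There is a nonnegative measure $\chi$ such that*
$$p(s)=\frac1\pi\int_{\mathbb R}\frac{(x+\alpha)\,d\chi(t)}{(x+\alpha)^2+(t-\omega)^2}.\tag{3}$$
*In particular, $(x+\alpha)p(x+i\omega)$ is nonnegative and nondecreasing in $x$.*

*(b) We have $\operatorname{Re}f'(s)\le N/(x+\alpha)$ and $|\Delta(s)|\ge(1-e^{-h(x+\alpha)})^N$.*

*(c) If $x>0$, then $-\frac2x\log M\le\log|\Delta(s)|\le\log M$.*

*Proof.* Write $\Delta(s)=1+\sum_ja_je^{-t_js}$ with distinct $t_j\in[h,T]$ and $a_j\ne0$. The case $\Delta\equiv1$ is immediate. Otherwise let $t_*=\max t_j$. The roots $s_j$ of $\Delta$ lie in a vertical strip and satisfy $\sum|s_j|^{-2}<\infty$. Hadamard's factorization therefore gives
$$\operatorname{Re}\frac{\Delta'}{\Delta}(s)=b+\sum_j\operatorname{Re}\frac1{s-s_j}$$
for a real constant $b$.

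Add these identities at $s=x$ and $s=-x$, and let $x\to+\infty$. The left side tends to $-t_*$. The two terms associated with $s_j$ have a sum of modulus at most $2|\operatorname{Re}s_j|/(|x-s_j||x+\bar s_j|)$, so the series tends to zero by dominated convergence. Hence $b=-t_*/2\ge-T/2$, and $p\ge0$ on $\operatorname{Re}s>-\alpha$. Since $p$ is harmonic and stays bounded as $x\to\infty$, the Herglotz representation gives (3).

Lemma 3.3, applied to $1+2f'(s-\alpha)/T$, yields
$$\operatorname{Re}f'(s)\le \frac{T}{e^{h(x+\alpha)}-1}.$$
This implies the first inequality in (b), and integration from $x$ to $\infty$ gives the second.

The upper bound in (c) follows from $|G_1D(s)|\le K$. The lower bound follows from Lemma 3.3 applied to $1-f/\log M$, since $h\ge1$. ∎

Assertion (b) is a half-plane analogue of the classical growth estimate for starlike functions. It makes [1, Lemma 3.3] explicit, independently of the size of $G_1$.

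**Proposition 3.5.** *Every system in $\mathcal S(m,R,K,\alpha)$ satisfies*
$$\varepsilon_*\ge\frac{\nu^{n-1}\kappa}{R(7K)^{2n+m}}\ge\frac{\nu^{n-1}(1-e^{-\alpha})^N}{R(7K)^{2n+m}}.\tag{4}$$

*Proof.* By (2),
$$\Phi(s,\sigma)=\Delta_{\rm ros}(s)\Delta(\sigma)+\sum_{j=0}^{n-1}s^jr_j(\sigma),\tag{5}$$
where the $r_j$ are entire and vanish at $0$. For $|s|=1$ and $\operatorname{Re}\sigma\ge-1/R$, the block matrix in (2) has norm at most $1+2eK\le7K$, and $|\Delta_{\rm ros}(s)\Delta(\sigma)|\le(7K)^{n+m}$. Cauchy's estimate in $s$ gives $|r_j(\sigma)|\le2(7K)^{n+m}$ on that half-plane. Cauchy's estimate in $\sigma$ then gives
$$|r_j(\sigma)|\le2R(7K)^{n+m}|\sigma|\qquad(\operatorname{Re}\sigma\ge0).$$

Let $\operatorname{Re}s\ge0$. For $\sigma=\varepsilon s$, the sum in (5) has modulus at most
$$2R(7K)^{n+m}\varepsilon|s|(1+|s|)^{n-1}.$$
Every root $s'$ of $\Delta_{\rm ros}$ satisfies $1+|s|\le1+K+|s-s'|\le3K|s-s'|/\nu$. Since $A_0$ is real, some root has $\operatorname{Im}s'\operatorname{Im}s\le0$, and thus $|s-s'|\ge|s|$. Consequently,
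$$|\Delta_{\rm ros}(s)\Delta(\varepsilon s)|\ge\kappa|s|\Big(\frac{\nu(1+|s|)}{3K}\Big)^{n-1}.$$
If $\varepsilon$ is below the middle term of (4), there is therefore no nonzero pole with $\operatorname{Re}s\ge0$. Also, $\Phi(0,0)=\Delta_{\rm ros}(0)\Delta(0)\ne0$.

On $\operatorname{Re}\sigma\ge-\alpha/2$, the $r_j$ are bounded and $|\Delta|$ is bounded away from zero. By (5), the poles with $\operatorname{Re}s\ge-\alpha/(2\varepsilon)$ form a bounded, hence finite, set. Thus (1) is exponentially stable. The last inequality in (4) follows from Lemma 3.4(b). ∎

When $\log K<R$, the estimate of $\kappa$ can be improved by starting from a half-plane farther to the right.

**Lemma 3.6.** *If $x_1\ge\alpha$ and $|\Delta|\ge e^{-U}$ on $\operatorname{Re}s\ge x_1$, then*
$$\log\frac1\kappa\le U+3\Big(\frac{Tx_1}2+\log M+U\Big)\log\Big(1+\frac{x_1}\alpha\Big).$$

*Proof.* Fix $\omega$ and put $k=(x_1+\alpha)p(x_1+i\omega)$. By Lemma 3.4(a) and (c),
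$$k\log\tfrac32\le\int_{x_1}^{2x_1}p(x+i\omega)\,dx\le\frac{Tx_1}2+\log M+U.$$
For $0\le x\le x_1$, Lemma 3.4(a) gives $\operatorname{Re}f'(x+i\omega)\le k/(x+\alpha)$. Integrating from $x$ to $x_1$, we obtain $-\log|\Delta(x+i\omega)|\le U+k\log(1+x_1/\alpha)$. Since $\log\frac32>\frac13$, the result follows. ∎

The sharp constant requires a finer argument. Short transit times contribute little to $T$, while long ones contribute little to the size of $\Delta$ away from the imaginary axis.

**Lemma 3.7.** *As $K\to\infty$ and $\theta\to0$, we have*
$$\kappa\ge(1-e^{-\theta^2})^{mR}\alpha^k,\qquad k=(1+o(1))\frac{mR\theta}{\sqrt2},$$
*where the $o(1)$ depends only on $K$ and $\theta$.*

*Proof.* We may assume that $\log K=R\theta^2\ge1$, so that $\alpha\le\theta^2$. Put $x_0=\theta^{3/2}$ and $\gamma=\sqrt8\,\theta$. Let $d$ be the number of indices with $\tau_i<R\sqrt\theta$. The other indices satisfy $Ke^{-\tau_ix_0}\le1$. Hadamard's inequality, applied to the columns of $I_m-G_1D(s)$, gives
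$$\log|\Delta(s)|\le V:=d\log K+m\log2\qquad(\operatorname{Re}s\ge x_0).$$
Since $T\le(m-d)R+mR\sqrt\theta$,
$$\frac{T\gamma}4+\frac{2V}\gamma\le\frac{mR\theta}{\sqrt2}\Big(1+\sqrt\theta+\frac{\log2}{\log K}\Big).\tag{6}$$

The function $u(s)=V-\log|\Delta(x_0+s)|$ is bounded, harmonic, and nonnegative on $\operatorname{Re}s\ge0$. Lemma 3.3 gives $u(x)\le V\coth(x/2)$ for $x>0$. Poisson's formula at $x=\sqrt\theta$ then gives
$$\int_{-\gamma}^{\gamma}u(it)\,dt\le\pi\Big(x+\frac{\gamma^2}x\Big)u(x)\le(2\pi+o(1))V.\tag{7}$$

Let $w(s)=\operatorname{Re}(\sqrt{\gamma^2+s^2}-s)$. This is the Poisson extension to the right half-plane of $w(it)=\sqrt{\max\{\gamma^2-t^2,0\}}$. Since $w\ge0$, and $\operatorname{Re}\sqrt Z\ge\sqrt{\operatorname{Re}Z}$ for $\operatorname{Re}Z\ge0$, we have
$$w(it)-w(x+it)\le x\mathbf 1_{[-\gamma,\gamma]}(t).$$
By symmetry of the Poisson kernel,
$$\int w(it)[u(it)-u(x+it)]\,dt=\int[w(it)-w(x+it)]u(it)\,dt\le x\int_{-\gamma}^{\gamma}u(it)\,dt.$$
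Divide by $x$ and let $x\to0^+$. Using (3), (7), and $\int w(it)\,dt=\pi\gamma^2/2$, we obtain
$$\int w(x_0+\alpha+it)\,d\chi(t)=\int w(it)p(x_0+it)\,dt\le\frac{\pi T\gamma^2}4+(2\pi+o(1))V.\tag{8}$$

Now put $x=x_0+\alpha\in[x_0,2x_0]$ and $\xi=\theta^2$. We have $x^2+(t-v)^2\le(x^2+v^2)(1+|t|/x)^2$ for real $t,v$. Using this in the Poisson integral for $w$, and then the Cauchy–Schwarz inequality, gives
$$w(x+it)\ge\frac{w(x)}{(1+|t|/x)^2}\ge\frac{\gamma-x}{1+\theta}\,\frac{\xi^2}{\xi^2+t^2}.$$
By (3), the left side of (8) is thus at least $(1-o(1))\pi\gamma\,\xi p(\xi-\alpha)$. With (6), this shows that $\xi p(\xi-\alpha)\le k$, for $k$ as in the statement.

The same argument applies to every vertical translate of $\Delta$. Lemma 3.4(a) therefore gives $\operatorname{Re}f'(s)\le k/(\operatorname{Re}s+\alpha)$ for $0\le\operatorname{Re}s\le\xi-\alpha$. For $\operatorname{Re}s\ge\xi-\alpha$, Lemma 3.4(b) gives $|\Delta(s)|\ge(1-e^{-\xi})^{mR}$. Horizontal integration completes the proof. ∎

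### B. Systems with a small threshold

Our examples have $d$ transit times equal to $1$ and $q$ equal to an integer $R$. They have $n=1$. Any larger $n$ is obtained by appending uncoupled equations $\dot z_j=-z_j$.

**Lemma 3.8.** *Let $d,R\ge1$ and $q\ge0$ be integers, $m=d+q$, and $0<\alpha\le1/R$. Let*
$$P(\zeta)=\sum_{b=0}^q\zeta^{bR}P_b(\zeta)$$
*have no root in $|\zeta|<e^\alpha$, where the $P_b$ are real polynomials of degree at most $d$ and $P_0(0)=1$. Suppose that $r\in(0,1)$, $\mu>0$, and $\delta\ge0$ satisfy*
$$\min_{|\zeta|\le r}|P_0|\ge\mu,\qquad\sum_{b=1}^q\max_{|\zeta|\le r}|P_b|\le\delta\mu.$$
*Then there is a system in $\mathcal S(m,R,(1+\delta)/r,\alpha)$ with $\Delta(s)=P(e^{-s})$ and the following property. If*
$$\varepsilon_1:=\frac{24\,r^{d-2}}\mu P(e^{-\alpha/m})\le\frac\alpha m,\tag{9}$$
*then (1) has a positive real pole for every $\varepsilon\ge\varepsilon_1$.*

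*Proof.* Let $Y$ be the space of quotients by $P_0$ of real polynomials of degree at most $d$. Let $X$ be the $d$-dimensional subspace with numerators of degree less than $d$. In terms of Taylor coefficients at $0$, give $Y$ the Euclidean norm
$$\|g\|^2=\sum_{j\ge0}g_j^2r^{2j}\le\max_{|\zeta|=r}|g(\zeta)|^2.$$
The backward shift $(Sg)(\zeta)=(g(\zeta)-g(0))/\zeta$ maps $Y$ into $X$, and
$$\|Sg\|^2+|g(0)|^2\le r^{-2}\|g\|^2.\tag{10}$$

Identify $\mathbb R^m$ with $X\times\mathbb R^q$ through any orthonormal basis of $X$. Give transit time $1$ to the first factor and $R$ to the second. Define
$$\Pi(g,v)=g-\sum_{b=1}^qv_b\frac{P_b}{P_0},\qquad J\psi=(S\psi;\psi(0),0,\dots,0),\qquad W(g,v)=(0;0,v_1,\dots,v_{q-1}),$$
where the entries after the semicolon are omitted if $q=0$. Put $\eta=\mu r^{2-d}/2$ and $\varphi(\zeta)=\eta\zeta^{d-1}(1-\zeta)/P_0(\zeta)$, and take
$$G_1=J\Pi+W,\qquad G_2=J\varphi,\qquad B(g,v)=\Pi(g,v)(0),\qquad A=-1+\varphi(0).$$

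The map $(g,v)\mapsto(\Pi(g,v),v)$ has norm at most $1+\delta$, and $J$ and $W$ have orthogonal ranges. Hence $|B|\le1+\delta$ and, by (10), $|G_1|\le(1+\delta)/r$. Also, $|G_2|\le\|\varphi\|/r\le1$. Finally, $|A|\le1$, since $\varphi(0)=0$ for $d\ge2$ and $\varphi(0)=\mu r/2\le1/2$ for $d=1$.

We next compute $\Delta$ and $H$. By analytic continuation, it suffices to consider small $\zeta=e^{-s}$. The matrix $WD(s)$ is nilpotent. The operator $\mathcal T=I-\Pi D(I-WD)^{-1}J$, acting on the complexification of $Y$, is
$$\mathcal T\psi=(I-\zeta S)\psi+\psi(0)\sum_{b=1}^q\zeta^{bR}\frac{P_b}{P_0}.$$
Sylvester's determinant identity gives $\Delta(s)=\det\mathcal T$. On $X$, in the basis of monomials divided by $P_0$, the operator $S$ is a companion matrix. Since $SY\subset X$, it follows that $\det(I-\zeta S)=P_0(\zeta)$ on $Y$. Moreover, $((I-\zeta S)^{-1}\psi)(0)=\psi(\zeta)$. The formula for a rank-one perturbation now gives $\Delta(s)=P(\zeta)$.

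Let $Z=(I_m-G_1D)^{-1}G_2$ and $\psi=\Pi DZ+\varphi$. Then $Z=(I-WD)^{-1}J\psi$, so $\mathcal T\psi=\varphi$. Evaluating this identity at the point $\zeta$ gives $\psi(0)P(\zeta)/P_0(\zeta)=\varphi(\zeta)$. Since $H(s)=\psi(0)-\varphi(0)$, we obtain
$$A+H(s)=-1+\widetilde H(s),\qquad\widetilde H(s)=\frac{\eta\zeta^{d-1}(1-\zeta)}{P(\zeta)}.$$
In particular $A_0=-1$, and the system belongs to the stated class.

Put $\sigma_0=\alpha/m$. The polynomial $P$ is positive on $[0,1]$, so
$$\widetilde H(\sigma_0)\ge\frac{\eta\sigma_0}{2eP(e^{-\sigma_0})}\ge\frac{2\sigma_0}{\varepsilon_1}.$$
If (9) holds and $\varepsilon\ge\varepsilon_1$, the function $\sigma/\varepsilon+1-\widetilde H(\sigma)$ is nonpositive at $\sigma_0$ and tends to $+\infty$ as $\sigma\to+\infty$. It has a positive root $\sigma$, and $\sigma/\varepsilon$ is a pole by (2). ∎

We shall apply this construction to the following polynomials.

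**Lemma 3.9.** *For integers $1\le k<L$, there is a real polynomial $Q$ of degree at most $L$, with $Q(0)=1$ and no root in $|\zeta|<1$, such that*
$$|Q(\zeta)|\le M_*\min\Big\{1,\Big(\frac{eL|1-\zeta|}k\Big)^k\Big\}\quad(|\zeta|\le1),\qquad M_*=\sqrt{L+1}\,\exp\frac{k^2}{2(L-k)}.$$

*Proof.* Let $j=L-k$, and let $\phi_j$ be the monic orthogonal polynomial of degree $j$ for the measure $|1-e^{it}|^{2k}dt/(2\pi)$ on the unit circle. It is real by symmetry, and its roots lie in the open unit disk [16, Chapter XI]. It is a circular Jacobi polynomial, whose squared norm is [17]
$$\frac{j!\,(j+2k)!}{((j+k)!)^2}=\prod_{l=1}^k\Big(1+\frac k{j+l}\Big)\le e^{k^2/j}.$$
Take $Q(\zeta)=(1-\zeta)^k\zeta^j\phi_j(1/\zeta)$. The displayed number is the sum of the squares of its coefficients, so $|Q|\le M_*$ on the unit disk.

The maximum principle applied to $Q(\zeta)/\zeta^L$ outside the unit disk shows that $|Q|\le M_*(1+k/L)^L\le M_*e^k$ on $|\zeta-1|\le k/L$. Since $Q$ vanishes to order $k$ at $1$, the Schwarz lemma gives the second bound on this disk. Outside it, the minimum in the statement equals $1$. ∎

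**Proposition 3.10.** *Let $d\ge R\ge1$ and $q\ge1$ be integers, $m=d+q$, and $L=d+qR$. For an integer $1\le k<L$ and $r\in(0,1)$, set*
$$\Omega=r^{d-R-1}M_*^{(1+r)/(1-r)}.$$
*If $\Omega\le1/(300m^3)$ and $K\ge(1+1/m)/r$, then, for every $\alpha\in(0,1/R]$,*
$$\mathcal E(m,R,K,\alpha)\le48\,\Omega\min\{1,(6L\alpha/k)^k\}.\tag{11}$$

*Proof.* Let $P(\zeta)=Q(e^{-\alpha}\zeta)=\sum c_j\zeta^j$, with $Q$ from Lemma 3.9. Decompose it as in Lemma 3.8 by taking
$$P_0=\sum_{j=0}^dc_j\zeta^j,\qquad P_b=\sum_{j=d-R+1}^dc_{j+bR}\zeta^j\quad(1\le b\le q).$$
Harnack's inequality for $\log(M_*/|P|)$ in the unit disk gives $|P|\ge2\mu$ on $|\zeta|\le r$, where $\mu=\frac12M_*^{-2r/(1-r)}$. Since $|c_j|\le M_*$ and $qR\le m^2$,
$$\sum_{b=1}^q\max_{|\zeta|\le r}|P_b|\le m^2M_*r^{d-R-1}=2m^2\Omega\mu\le\mu/m.$$
Thus $|P_0|\ge\mu$ on $|\zeta|\le r$, and Lemma 3.8 applies with $\delta=1/m$.

Because $1-e^{-\alpha-\alpha/m}\le2\alpha$, Lemma 3.9 bounds $\varepsilon_1$ by the right side of (11). Finally, $\min\{1,t^k\}\le t$ for $t\ge0$, and $L\le m^2$. Hence $\varepsilon_1\le288m^2\Omega\alpha\le\alpha/m$, which is (9). ∎

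### C. Proofs of the theorems

*Proof of Theorem 3.1.* All constants below depend only on $n,\nu,K_0$. Note that
$$\theta/\alpha\ge R\theta\ge\min\{1,\sqrt{\log K_0}\}.\tag{12}$$

For the lower bound, Proposition 3.5 and $R\le m$ reduce the problem to proving $\log(1/\kappa)\le C\Gamma$. If $\theta=1$, Lemma 3.4(b) gives $\log(1/\kappa)\le mR\log(1+1/\alpha)$, as required.

If $\theta<1$, take $x_1=\max\{\theta,\alpha\}$, which is at most $C\theta$ by (12). By Lemma 3.4(c), we can apply Lemma 3.6 with $U=2(\log M)/x_1$. Since $\log M\le CmR\theta^2$, each of $U$, $Tx_1$, and $\log M$ is at most $CmR\theta$. Using (12) again, we obtain $\log(1/\kappa)\le C\Gamma$.

For the upper bound, use Proposition 3.10 with $R'=\lceil R/4\rceil\le R$ in place of $R$, and
$$d=\lceil m/2\rceil,\qquad q=\lfloor m/2\rfloor,\qquad r=K^{-1/2},\qquad k=\lfloor c_1mR\theta\rfloor,$$
where $c_1\in(0,1/16]$ will be chosen. For large $m$, we have
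$$d-R'-1\ge m/5,\qquad mR/8\le L\le mR,\qquad k\ge c_1mR\theta/2\ge1.$$
Therefore $k^2/(L-k)\le16c_1^2m\log K$, and
$$\log\Omega\le-\tfrac1{10}m\log K+C\log m+Cc_1^2m\log K.$$
Choose $c_1$ small and then $m_0$ large, so that $\Omega\le K^{-m/20}$ and both hypotheses of Proposition 3.10 hold. It follows that
$$\log\frac1{\mathcal E}\ge\frac{m\log K}{20}-\log48+\frac{c_1}2mR\theta\log^+\frac{c_1\theta}{12\alpha}.$$
If $\theta/\alpha$ exceeds a suitable constant, the last logarithm is at least $\frac12\log(1+\theta/\alpha)$. Otherwise $R\theta$ is bounded by (12), and $\Gamma\le Cm\log K$. In both cases $\log(1/\mathcal E)\ge c\Gamma$ for large $m$. ∎

*Proof of Theorem 3.2.* In 1), the upper bound on $k_+$ follows from Proposition 3.5 and Lemma 3.7. For the lower bound, fix $\beta\in(0,1)$. Use Proposition 3.10 with $\lfloor R\rfloor$ in place of $R$, and
$$d=\lceil m/2\rceil,\qquad q=\lfloor m/2\rfloor,\qquad r=2/K,\qquad k=\Big\lfloor\beta m\sqrt{\tfrac12R\log K}\Big\rfloor.$$
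Then $L\sim mR/2$, $k=o(L)$, and
$$\log\Omega=(\beta^2-1+o(1))\tfrac12m\log K.$$
The hypotheses eventually hold, and they do not involve $\alpha$. Letting $\alpha\to0$ in (11) gives $k_-\ge k$. Since $\beta$ is arbitrary, 1) follows.

In 2), the upper bound follows from (4) and $N\le R(m-1)+1$. For the lower bound, take $d=R-1$ and $q=m-R+1$. For these transit times,
$$N=d+qR=R(m-R+2)-1.$$
Euclidean division of the exponents by $R$ puts $P(\zeta)=(1-e^{-\alpha}\zeta)^N$ in the form required by Lemma 3.8. The absolute values of its coefficients sum to at most $2^N$. We may thus take $r=2^{-N-1}$, $\mu=1/2$, and $\delta=2^{N+1}$, independently of $\alpha$. Then $\varepsilon_1=O(\alpha^N)$, and (9) holds for small $\alpha$ because $N\ge3$. Hence $k_-\ge N$ whenever $K\ge(1+\delta)/r$. ∎

## IV. COMPARISON WITH THE LYAPUNOV APPROACH

By [1, Lemma 4.2], the assumption of [2, Theorem 1] on the boundary layer is equivalent to
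$$\rho_2(G_1):=\inf_\Sigma|\Sigma G_1\Sigma^{-1}|<1,\tag{13}$$
where $\Sigma$ ranges over the positive diagonal matrices. Let $\mathcal E_{\rm L}(m,R,K,\alpha)$ be the infimum of $\varepsilon_*$ over the systems in $\mathcal S(m,R,K,\alpha)$ that satisfy (13). This quantity concerns the true threshold of those systems, whether or not a Lyapunov functional certifies it.

**Theorem 4.1.** *For $K_0>1$, there exist positive constants $c,C,m_0$, depending only on $n,\nu,K_0$, such that*
$$(\alpha/K)^{Cm}\le\mathcal E_{\rm L}(m,R,K,\alpha)\le(\alpha/K)^{cm}$$
*whenever $m\ge m_0$, $1\le R\le m$, $K\ge K_0$, and $0<\alpha\le1/R$. Moreover, for any fixed $m\ge2$, $R\ge1$, and $K>1$, we have $\mathcal E_{\rm L}=\Theta(\alpha^m)$ as $\alpha\to0^+$.*

*Proof.* Diagonal matrices commute with $D(s)$. Under (13), the eigenvalues of $G_1D(s)$ therefore have modulus at most $e^{-\operatorname{Re}s}$ for $\operatorname{Re}s\ge0$. Thus
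$$|\Delta(s)|\ge(1-e^{-\alpha})^m\qquad(\operatorname{Re}s\ge\alpha).$$
Lemma 3.6 with $x_1=\alpha$, together with $T\alpha\le m$, gives $\log(1/\kappa)\le Cm\log(K/\alpha)$. Integrating the first inequality of Lemma 3.4(b) instead gives $\kappa\ge2^{-mR}(1-e^{-\alpha})^m$. Both lower bounds now follow from Proposition 3.5.

For the upper bounds, apply Lemma 3.8 with $q=0$, $d=m$, $R=1$, $r=1/K$, and $\delta=0$, to
$$P=1\qquad\text{and}\qquad P=(1-e^{-\alpha}\zeta)^m.$$
In each case $G_1$ has a single eigenvalue, which lies in $[0,1)$. Choose the orthonormal basis of $X$ so that $G_1$ is triangular. Diagonal scaling then makes its off-diagonal part arbitrarily small, so (13) holds.

The first system does not depend on $\alpha$, and we may use (9) with $\alpha=1$. This gives $\mathcal E_{\rm L}\le24K^{2-m}$ for $m\ge m_0$.

The second system has $\varepsilon_1\le24(2\alpha/(1-1/K))^m$. For fixed $m\ge2$ and $K>1$, condition (9) holds for small $\alpha$, so $\mathcal E_{\rm L}=O(\alpha^m)$. If $K\ge K_0$ and $\alpha\le(1-1/K_0)^2/4$, then $\varepsilon_1\le24\alpha^{m/2}\le\alpha/m$ for $m\ge m_0$. For larger $\alpha$, we have $\log(K/\alpha)\le C\log K$, and the first system suffices. Taking the better of the two systems completes the proof. ∎

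**Remark 4.2.** Exponents larger than $m$ require rational relations between the transit times. Suppose that the $\tau_i$ are rationally independent. By the theorems of Kronecker and Hurwitz, $\det(I_m-e^{it}G_1D(s))$ has no root in $\operatorname{Re}s>-\alpha$, for any real $t$. By continuity, $G_1D(s)$ has spectral radius less than $1$ there. The Phragmén–Lindelöf principle, applied to the traces of the powers of $e^{s+\alpha}G_1D(s)$, improves this bound to $e^{-\operatorname{Re}s-\alpha}$. Hence $\kappa\ge(1-e^{-\alpha})^m$.

## V. ILLUSTRATION

The difference between the two classes already occurs for the speeds $\Lambda=\operatorname{diag}(1,\frac12)$ of [1, Example 4.4]. Let $a=e^{-\alpha}$ and
$$A=-1,\qquad B=\begin{bmatrix}a&-1-3a^2\end{bmatrix},\qquad G_1=\begin{bmatrix}3a&-8a^2\\a&-3a^2\end{bmatrix},\qquad G_2=\begin{bmatrix}1\\0\end{bmatrix}.$$
All these matrices have norm at most $10$. With $\zeta=e^{-s}$, a direct computation gives
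$$\Delta(s)=(1-a\zeta)^3,\qquad H(s)=\frac{a\zeta(1-\zeta^2)}{(1-a\zeta)^3}.$$
The reduced order system is $\dot{\bar z}=-\bar z$, and every boundary-layer pole has real part $-\alpha$.

As $\alpha\to0^+$, we have $H(\alpha^2)\sim2/\alpha$. For small $\alpha$ and every $\varepsilon\ge\alpha^3$, the function $\sigma/\varepsilon+1-H(\sigma)$ is therefore negative at $\sigma=\alpha^2$, and (1) has a positive real pole. For instance, $\alpha=10^{-2}$ gives $H(\alpha^2)\approx195$, so the system is unstable for every $\varepsilon\ge10^{-6}$.

Since $N=3$, Proposition 3.5 shows that $\varepsilon_*=\Theta(\alpha^3)$. In contrast, by Theorem 4.1, the systems of the same class that satisfy (13) are all stable for $\varepsilon$ below a constant multiple of $\alpha^2$.

## VI. CONCLUSION

We have made the stability theorem of [1] quantitative. For large $m$, $R\le m$, $K\ge K_0>1$, and $\alpha\le1/R$, our examples show that the resulting bound on $\log(1/\varepsilon_*)$ can be improved by at most a constant factor. The worst threshold has exponent $m$ in the boundary-layer gap under the Lyapunov condition of [2], whereas the spectral condition of [1] allows exponents that grow with the ratio of the speeds and can be quadratic in $m$. Our examples do not match our lower bounds on the threshold when $R$ is much larger than $m$. In particular, we do not know whether the exponent is $O(m^2)$ for arbitrary speeds.

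## REFERENCES

[1] G. Arias, S. Marx, and G. Mazanti, "Frequency domain approach for the stability analysis of a fast hyperbolic PDE coupled with a slow ODE," arXiv:2304.01977, 2023.

[2] Y. Tang and G. Mazanti, "Stability analysis of coupled linear ODE-hyperbolic PDE systems with two time scales," *Automatica*, vol. 85, 2017.

[3] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. SIAM, 1999.

[4] B.-S. Chen and C.-L. Lin, "On the stability bounds of singularly perturbed systems," *IEEE Trans. Automat. Control*, vol. 35, 1990.

[5] Y. Tang, C. Prieur, and A. Girard, "Tikhonov theorem for linear hyperbolic systems," *Automatica*, vol. 57, 2015.

[6] S. Marx and E. Cerpa, "Singular perturbation analysis for a coupled KdV-ODE system," arXiv:2211.04103, 2022.

[7] C. E. Avellar and J. K. Hale, "On the zeros of exponential polynomials," *J. Math. Anal. Appl.*, vol. 73, 1980.

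[8] S.-I. Niculescu, I. Boussaada, X.-G. Li, G. Mazanti, and C.-F. Méndez-Barrios, "Stability, delays and multiple characteristic roots in dynamical systems: A guided tour," arXiv:2111.08332, 2021.

[9] I. Boussaada, G. Mazanti, and S.-I. Niculescu, "The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations: When delay-systems characteristics meet the zeros of Kummer functions," arXiv:2107.11363, 2021.

[10] P. Erdős and P. Turán, "On the distribution of roots of polynomials," *Ann. of Math.*, vol. 51, 1950.

[11] M. Lachance, E. B. Saff, and R. S. Varga, "Inequalities for polynomials with a prescribed zero," *Math. Z.*, vol. 168, 1979.

[12] M. S. Paterson and L. J. Stockmeyer, "On the number of nonscalar multiplications necessary to evaluate polynomials," *SIAM J. Comput.*, vol. 2, 1973.

[13] S.-Y. Kung, B. C. Lévy, M. Morf, and T. Kailath, "New results in 2-D systems theory, part II," *Proc. IEEE*, vol. 65, 1977.

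[14] P. A. Fuhrmann, "Algebraic system theory: An analyst's point of view," *J. Franklin Inst.*, vol. 301, 1976.

[15] G. Bastin and J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[17] M. E. H. Ismail and N. S. Witte, "Discriminants and functional equations for polynomials orthogonal on the unit circle," *J. Approx. Theory*, vol. 110, 2001.
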